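\documentclass[conference,10pt]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{framed}
\usepackage{cite}

\newtheorem{theorem}{{\bf Theorem}}
\newtheorem{lemma}{{\bf Lemma}}

\newcommand{\EX}[1]{\mathbb{E}\left[{#1}\right]}
\newcommand{\pr}[1]{\mathbf{P}\left[{#1}\right]}
\newcommand{\AoI}{\text{AoI}}
\newcommand{\VarD}{\text{VarD}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Aave}{A^{\text{ave}}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Age-Delay Tradeoffs under Preemptive-Resume Service: A Short Proof for Delay Variance and a Counterexample for Mean Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the age-delay tradeoff theorem of Talak and Modiano for an $M$ server system, in which a designer picks the routing, the scheduling, and a service time distribution of given mean. The theorem has three parts: a formula for the minimum average age, divergence of the mean delay near this minimum under Poisson updates, and divergence of the delay variance under renewal updates. We give a short proof of the first and third parts, using one sample path identity and the Cauchy--Schwarz inequality. Whenever the minimum age is finite, the proof shows that coming within $\eps$ of it costs a delay variance of order at least $1/\eps$. The second part is false as stated, under the usual convention that preempted service is resumed: preemptive last come first serve scheduling approaches the minimum age at constant mean delay. We prove two substitutes for it. Every delay moment of order above one diverges. Also, for Poisson updates and finite $M$, service time distributions that permit near minimal age have diverging mean delay under all non-preemptive policies.
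\end{abstract}

\section{Introduction}
\label{sec:intro}
A remote monitor or controller needs recent information about its source. Age of information (AoI) measures this by the time since the newest update held at the destination was generated~\cite{kaul}. A packet that has been overtaken by a newer one no longer affects the age, but it still counts in the packet delay. The two metrics can therefore favor different designs.

For exponential service times, Bedewy, Sun, and Shroff~\cite{bedewy} showed that giving preemptive priority to the newest packet optimizes age and mean delay together. For general service times, the last come first serve queue with preemption (LCFSp) was analyzed by Inoue et al.~\cite{inoue} and by Talak, Karaman, and Modiano~\cite{determinacy}. Both found that variability in service can reduce age. A similar effect has recently been reported under optimized preemption~\cite{li}.

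\emph{What does it cost in delay to push the age all the way to its minimum?}

Talak and Modiano studied this question for one server~\cite{single}, and then for $M$ servers~\cite{tm}. Their main theorem~\cite[Theorem~2]{tm} identifies the minimum average age. It also asserts that, as this minimum is approached, the mean delay diverges for Poisson updates and the delay variance diverges for any renewal updates. Their argument is the only one we know of. It derives exact age formulas for the LCFSp and infinite server queues, compares a general policy with the latter, and uses three asymptotic lemmas on the service time, along with truncated moment computations for heavy tailed distributions.

\subsection{Contributions}
We prove the statements on minimum age and delay variance, for every $M$ and every renewal process, by a direct argument. Let $S$ be a service time and $X$ an independent inter-generation time. A single identity bounds the excess age, from below for all policies and from above for LCFSp, in terms of $\EX{\min(S,X)}$. One application of the Cauchy--Schwarz inequality then gives the tradeoff, with an explicit rate. No steady state analysis of a queue is needed. We also prove that the delay variance is at least the service time variance, which~\cite{tm} uses without proof.

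We do not prove the statement on mean delay, because it is false for preemptive-resume service. The policy and the distributions that~\cite{tm} uses to approach the minimum age are a counterexample. We show that the divergence does hold for every higher moment of the delay and, when $M$ is finite, for the mean delay of non-preemptive policies.

Several ingredients are borrowed. Our identity is a form of the area decomposition in~\cite{kaul}. The variables $Y_i$ below, and their lower bound $\min(S_i,X_i)$, appear in~\cite{single,tm} for the infinite server queue. Our upper bound on age is the known LCFSp formula (\cite[Lemma~1]{tm}; see also~\cite[Theorem~26]{inoue}), which we rederive as an inequality. The use of Pareto service comes from~\cite{determinacy,tm}, and the mean delay of the LCFSp queue is classical~\cite{kendall,kleinrock}. The simplification comes from applying the identity to all policies at once, and from replacing the asymptotic lemmas by inequality~\eqref{eq:cs}.

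\subsection{Organization}
Section~\ref{sec:model} gives the model, and Section~\ref{sec:tradeoff} states the results. Section~\ref{sec:M} contains the entire proof for minimum age and delay variance. Section~\ref{sec:lcfs} gives the counterexample for mean delay, and Section~\ref{sec:repair} proves the two substitutes. Section~\ref{sec:conclusion} concludes.

\section{System Model}
\label{sec:model}
We use the model of~\cite{tm}. Let $t_0=0$ and $t_{i+1}=t_i+X_i$, where the $X_i$ are i.i.d.\ copies of $X\geq0$ with mean $1/\lambda$. Packet $i\geq1$ is generated at time $t_i$ and requires $S_i$ units of service. The $S_i$ are i.i.d.\ copies of $S\geq0$, independent of the $X_i$, with distribution $F_S$ and mean $1/\mu$. Throughout, $S$ and $X$ are independent and $\rho=\lambda/\mu<1$.

There are $M$ servers, $1\leq M\leq\infty$. At any time a server works on at most one packet, and a packet is on at most one server. The designer chooses $F_S$, subject to its mean, and a routing and scheduling policy $\pi_Q$, which may be randomized. The policy cannot drop packets. It is \emph{blind}: it learns about $S_i$ only by serving packet $i$ and seeing whether it finishes.

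Preemption is allowed, as it must be for the proof in~\cite{tm}, which reaches the minimum age with LCFSp. Here LCFSp means that all packets go to one server, which always works on the newest packet present. A preempted packet later resumes where it stopped. This convention is not spelled out in~\cite{tm}, but it is the one under which $\lambda<\mu$ is the capacity condition for every $F_S$, as is assumed there.

\subsection{Delay and Age of Information}
Packet $i$ is delivered at time $t_i'$ and has delay $D_i=t_i'-t_i\geq S_i$. Let $I_N$ be uniform on $\{1,\ldots,N\}$ and independent of the system. The mean delay and the delay variance are
\begin{equation}\nonumber
D=\limsup_{N\to\infty}\EX{D_{I_N}},\quad
\VarD=\limsup_{N\to\infty}\Var(D_{I_N}).
\end{equation}
The first is the definition in~\cite{tm}, where the second is left informal. A variance is taken to be infinite when the second moment is.

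The age at time $t$ is $A(t)=t-t_k$, where $k$ is the highest index delivered by time $t$, and $k=0$ if there is none. The average age is
\begin{equation}\nonumber
\Aave=\limsup_{\tau\to\infty}\EX{\frac1\tau\int_0^\tau A(t)\,dt}.
\end{equation}

Let $G(t)=\max\{t_i:t_i\leq t\}$, with $G(t)=0$ for $t<0$. We use two standard facts about renewal processes~\cite{wolff}: $G(t)/t\to1$ almost surely, and, by the renewal reward theorem,
\begin{equation}\label{eq:A0}
\lim_{\tau\to\infty}\EX{\frac1\tau\int_0^\tau\big(t-G(t)\big)\,dt}
=A_0\triangleq\frac12\frac{\EX{X^2}}{\EX{X}}.
\end{equation}
Since $A(t)\geq t-G(t)$, every design has $\Aave=A_0=\infty$ when $\EX{X^2}=\infty$, and there is nothing to trade. We therefore take $\EX{X^2}<\infty$.

\section{Age-Delay Tradeoff}
\label{sec:tradeoff}
With all infima taken over the designs $(F_S,\pi_Q)$, define $A_{\min}=\inf\Aave$ and
\begin{align}
T(\AoI)&=\inf\{D:\Aave\leq\AoI\},\nonumber\\
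V(\AoI)&=\inf\{\VarD:\Aave\leq\AoI\}.\nonumber
\end{align}
In the terminology of~\cite{tm}, a \emph{strong age-delay tradeoff} means that $T(\AoI)\to\infty$ as $\AoI\downarrow A_{\min}$. A \emph{strong age-delay variance tradeoff} means the same for $V$.

Theorem~2 of~\cite{tm} asserts 1)~that $A_{\min}=A_0$, 2)~a strong age-delay tradeoff for Poisson updates, and 3)~a strong age-delay variance tradeoff for renewal updates. The following result, numbered in the same way, proves the first and third assertions and refutes the second.

\begin{framed}
\begin{theorem}\label{thm:main}
For the $M$ server system of Section~\ref{sec:model} and every $\eps>0$:
\begin{enumerate}
\item $A_{\min}=\frac12\frac{\EX{X^2}}{\EX{X}}$.
\item For Poisson updates, $T(A_{\min}+\eps)\leq\frac{1}{\mu-\lambda}$. Hence the strong age-delay tradeoff fails.
\item For any renewal updates,
\begin{equation}\nonumber
V(A_{\min}+\eps)\geq\frac{1}{\lambda\mu^2\eps}-\rho\,\EX{X^2}-\frac1{\mu^2}.
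\end{equation}
Hence the strong age-delay variance tradeoff holds.
\end{enumerate}
\end{theorem}
\end{framed}

The following picture explains the difference between the mean and the variance.

\emph{To bring the age within $\eps$ of its minimum, place nearly all the work in a fraction of order $\eps$ of the packets, each of size of order $1/\eps$. These packets contribute order $1$ to the mean delay and order $1/\eps$ to its second moment. The mean delay blows up only if they are allowed to hold up the other packets.}

This suggests two ways to repair the second assertion: use a higher moment, or forbid preemption.

\begin{framed}
\begin{theorem}\label{thm:repair}
Let $\eps>0$, and let $F_S$ achieve $\Aave\leq A_{\min}+\eps$ under some policy. With this $F_S$:
\begin{enumerate}
\item For any renewal updates, any policy, any packet $i$, and $1<r\leq2$,
\begin{equation}\nonumber
\EX{D_i^r}\geq\frac{1}{\mu(\lambda\mu\eps)^{r-1}}-\rho\,\EX{X^r}.
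\end{equation}
\item For Poisson updates, $M<\infty$, and $\eps\leq\frac1{4\mu}$, every non-preemptive policy has
\begin{equation}\nonumber
D\geq\frac{\pr{K\geq M}}{4\lambda\mu\eps},
\end{equation}
where $K$ is Poisson with mean $\rho/2$.
\end{enumerate}
\end{theorem}
\end{framed}

Moments of order $r>2$ then diverge too, by Jensen's inequality. In the second statement, the policy that achieves the age may be preemptive. We do not claim that non-preemptive policies can approach $A_{\min}$.

\section{$M$ Server System}
\label{sec:M}
This section proves statements 1 and 3 of Theorem~\ref{thm:main}. Write
\begin{equation}\nonumber
m=\EX{\min(S,X)},\qquad q=\pr{S<X}.
\end{equation}

\subsection{Minimizing Age}
\label{sec:min_age}
\begin{framed}
\begin{lemma}\label{lem:age}
Every policy has $\Aave\geq A_0+m$. If $q>0$, then LCFSp has $\Aave\leq A_0+m/q$.
\end{lemma}
\end{framed}
\begin{IEEEproof}
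Let $Y_i=\min_{j\geq i}t_j'-t_i$ be the time from $t_i$ until packet $i$ or a later packet is delivered. Let $n$ and $k$ be the highest indices generated and delivered, respectively, by time $t$. Then $A(t)=t-t_n+\sum_{k<i\leq n}X_{i-1}$, that is,
\begin{equation}\label{eq:identity}
A(t)=t-G(t)+\sum_{i\geq1}X_{i-1}\,\mathbb{I}_{\{t-Y_i<t_i\leq t\}}.
\end{equation}
The term $t-G(t)$ has average $A_0$ by~\eqref{eq:A0}, and the sum is nondecreasing in each $Y_i$.

Suppose each $Y_i$ is replaced by a variable $Z_i\geq0$ that is independent of $(X_0,\ldots,X_{i-1})$, all $Z_i$ having the same distribution and a finite mean. We claim that the sum then has average $\EX{Z_1}$. Indeed, the expectation of each term is unchanged if we use for every $i$ a single copy $Z$, independent of the generation process. The sum now telescopes to $G(t)-G(t-Z)$, and
\begin{equation}\nonumber
\frac1\tau\int_0^\tau\big(G(t)-G(t-Z)\big)\,dt=\frac1\tau\int_{\tau-Z}^{\tau}G(t)\,dt.
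\end{equation}
This lies in $[0,Z]$ and tends to $Z$ almost surely, so the claim follows by dominated convergence.

Under any policy, packet $i$ is not delivered before $t_i+S_i$, and no later packet exists before $t_i+X_i$. Thus $Y_i\geq\min(S_i,X_i)$, and the choice $Z_i=\min(S_i,X_i)$ gives the lower bound.

Under LCFSp, let $J$ be the first $j\geq i$ with $S_j<X_j$. Packet $J$ is delivered at time $t_J+S_J$, so
\begin{equation}\nonumber
Y_i\leq Z_i\triangleq\sum_{j=i}^{J}\min(S_j,X_j).
\end{equation}
These $Z_i$ qualify, and $\EX{Z_i}=\sum_{l\geq0}(1-q)^l m=m/q$. This gives the upper bound.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}, statement 1]
Lemma~\ref{lem:age} gives $A_{\min}\geq A_0$. For the converse, let $U$ be uniform on $(0,1)$ and take the Pareto service time
\begin{equation}\label{eq:pareto}
S=\frac{1}{\mu}\Big(1-\frac1\alpha\Big)U^{-1/\alpha},\qquad\alpha>1,
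\end{equation}
which has mean $1/\mu$. As $\alpha\downarrow1$ we have $S\to0$ almost surely. Hence $m\to0$ and $q\to\pr{X>0}>0$, by dominated convergence. By Lemma~\ref{lem:age}, the average age under LCFSp tends to $A_0$.
\end{IEEEproof}

\subsection{Age-Delay Variance Tradeoff}
We first justify the passage from service time to delay. The bound $D_i\geq S_i$ does not by itself compare variances.

\begin{framed}
\begin{lemma}\label{lem:var}
Every policy has $\VarD\geq\Var(S)$.
\end{lemma}
\end{framed}
\begin{IEEEproof}
We may assume that every $\EX{D_i^2}$ is finite. Condition on $I_N=i$ and on all other randomness except $S_i$, so that $D_i=g(S_i)$ for some function $g$. Let $s<s'$. As the policy is blind, the runs with $S_i=s$ and $S_i=s'$ agree until packet $i$ leaves in the first run. In the second run it then needs $s'-s$ more service, so $g(s')\geq g(s)+s'-s$. With $S'$ an independent copy of $S$,
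\begin{align}
2\Var(g(S))&=\EX{(g(S)-g(S'))^2}\nonumber\\
&\geq\EX{(S-S')^2}=2\Var(S).\nonumber
\end{align}
The law of total variance gives $\Var(D_{I_N})\geq\Var(S)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}, statement 3]
If $\Aave\leq A_{\min}+\eps$, then $m\leq\eps$ by Lemma~\ref{lem:age}. Since $SX=\min(S,X)\max(S,X)$, we have
\begin{equation}\nonumber
SX\leq\sqrt{\min(S,X)}\,\sqrt{SX(S+X)}.
\end{equation}
The Cauchy--Schwarz inequality and independence give
\begin{equation}\label{eq:cs}
\frac1{(\lambda\mu)^2}=\EX{SX}^2
\leq\eps\left(\frac{\EX{S^2}}{\lambda}+\frac{\EX{X^2}}{\mu}\right).
\end{equation}
Thus $\EX{S^2}\geq\frac{1}{\lambda\mu^2\eps}-\rho\,\EX{X^2}$. Subtract $1/\mu^2$ and apply Lemma~\ref{lem:var}.
\end{IEEEproof}

The leading term of this bound is exact when $M=\infty$ and $X>0$ almost surely. To see this, give each packet its own server, so that $D_i=S_i$. The proof of the upper bound in Lemma~\ref{lem:age} applies unchanged. Let $S=1/(\mu p)$ with probability $p$, and $S=0$ otherwise. Then $m\leq p/\lambda$ and $q\geq1-p$, so the age is within $\eps=\frac{p}{\lambda(1-p)}$ of $A_{\min}$, while $\VarD=\frac{1-p}{\mu^2p}=\frac1{\lambda\mu^2\eps}$.

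\section{LCFSp Queue}
\label{sec:lcfs}
We now show that, for Poisson updates, the designs of Section~\ref{sec:min_age} all have the same mean delay. The calculation is the classical one for the M/G/1 busy period~\cite{kendall,kleinrock}.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}, statement 2]
Under LCFSp, call a packet a \emph{child} of packet $j$ if it is generated while $j$ is being served. Between $t_i$ and $t_i'$ the server works without pause on packet $i$ and its descendants, and completes all of them. Hence $D_i$ is their total service time.

A packet with service time $s$ has a Poisson number of children, with mean $\lambda s$, whose service times are fresh draws from $F_S$. The $n$th generation of descendants therefore has expected size $\rho^n$ and expected total service time $\rho^n/\mu$. So, for every $i$ and every $F_S$,
\begin{equation}\label{eq:lcfs}
\EX{D_i}=\sum_{n\geq0}\frac{\rho^n}{\mu}=\frac1{\mu-\lambda}.
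\end{equation}
Given $\eps>0$, LCFSp with the service time~\eqref{eq:pareto} has $\Aave\leq A_{\min}+\eps$ once $\alpha$ is close enough to $1$. Therefore $T(A_{\min}+\eps)\leq1/(\mu-\lambda)$.
\end{IEEEproof}

For the rates $\lambda=0.5$ and $\mu=0.8$ of~\cite[Fig.~2]{tm}, the mean delay of LCFSp is thus $10/3$, however heavy the tail of $F_S$.

The error in~\cite{tm} enters at two places. Equation~(15) there assigns to LCFSp the Pollaczek--Khinchine delay $\EX{S}+\frac{\lambda\EX{S^2}}{2(1-\rho)}$. That formula holds for the first come first serve (FCFS) queue, whereas the value for LCFSp is~\eqref{eq:lcfs}. Section~VI there takes FCFS to minimize the mean delay over all policies, citing a result that assumes exponential service times~\cite{bedewy}. Comparing the two formulas shows that, for $M=1$, LCFSp beats FCFS whenever $\EX{S^2}>2/\mu^2$.

\section{Higher Moments and Non-Preemptive Policies}
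\label{sec:repair}
This section proves Theorem~\ref{thm:repair}. We use its hypothesis only through $m\leq\eps$, which follows from Lemma~\ref{lem:age}.

\subsection{Higher Moments}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:repair}, statement 1]
We have
\begin{equation}\nonumber
(SX)^r\leq\min(S,X)^{r-1}\,SX\big(S^{r-1}+X^{r-1}\big).
\end{equation}
Taking $r$th roots and applying H\"older's inequality gives
\begin{equation}\nonumber
\frac1{(\lambda\mu)^r}\leq\eps^{r-1}\left(\frac{\EX{S^r}}{\lambda}+\frac{\EX{X^r}}{\mu}\right).
\end{equation}
Rearrange, and use $D_i\geq S_i$.
\end{IEEEproof}

\subsection{Non-Preemptive Policies}
Without preemption, $M$ long packets can block all the servers. This mechanism is familiar from heavy tailed FCFS queues~\cite{foss}. To cover all non-preemptive policies, we use the standard device of numbering service times in order of service; cf.~\cite{kingman}.

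\begin{IEEEproof}[Proof of Theorem~\ref{thm:repair}, statement 2]
Let $w=1/(4\lambda\mu\eps)$. Then $w\geq1/\lambda$, so $\EX{\min(X,w)}=(1-e^{-\lambda w})/\lambda\geq1/(2\lambda)$. Taking expectations in
\begin{equation}\nonumber
\min(S,w)\min(X,w)\leq w\min(S,X)
\end{equation}
gives $\EX{\min(S,w)}\leq2\lambda w\eps=1/(2\mu)$. Hence
\begin{equation}\label{eq:long}
\lambda\,\EX{(S-w)^+}\geq\rho/2.
\end{equation}

We may assume that every packet is served almost surely, since otherwise $D=\infty$. Let $b_1\leq b_2\leq\cdots$ be the times at which services begin, and let $\sigma_k$ be the length of the $k$th service. Clearly $b_k\geq t_k$. The policy picks each packet knowing nothing about its service time, so the $\sigma_k$ are i.i.d.\ with distribution $F_S$ and independent of the generation process. The starting times of packets $1,\ldots,N$ add up to at least $b_1+\cdots+b_N$, so
\begin{equation}\label{eq:wait}
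\sum_{i=1}^N D_i\geq\sum_{k=1}^N(b_k-t_k).
\end{equation}

Let $K_k$ count the indices $j<k$ with $t_j+\sigma_j>t_k+w$. Each such service precedes the $k$th and, since $b_j\geq t_j$, ends after time $t_k+w$. Therefore $K_k\geq M$ implies $b_k-t_k>w$.

Read backward from $j=k-1$, the pairs $(t_k-t_j,\sigma_j)$ are distributed as the first $k-1$ points of a rate $\lambda$ Poisson process with independent marks drawn from $F_S$. In the whole marked process, the number of points $(u,s)$ with $s>u+w$ is Poisson with mean
\begin{equation}\nonumber
\lambda\int_0^\infty\pr{S>u+w}du=\lambda\,\EX{(S-w)^+}.
\end{equation}
By~\eqref{eq:long}, $\lim_{k\to\infty}\pr{K_k\geq M}\geq\pr{K\geq M}$. Dividing~\eqref{eq:wait} by $N$, taking expectations, and letting $N\to\infty$ gives $D\geq w\,\pr{K\geq M}$.
\end{IEEEproof}

\section{Conclusion}
\label{sec:conclusion}
The minimum age and the strong age-delay variance tradeoff of Talak and Modiano both follow from comparing the excess age with $\EX{\min(S,X)}$. When this quantity is small, a fixed mean service time forces every higher moment of the service time to be large, and no policy can hide this from the delay. The mean delay behaves differently. For Poisson updates it stays at $1/(\mu-\lambda)$ under preemptive-resume LCFS, while the same service time distributions make it diverge under all non-preemptive policies on finitely many servers.

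\end{document}
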